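# Commonly Known Epistemic Gossip Protocols Can Encode Arithmetic Truth

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an epistemic gossip protocol is common knowledge, its guards must be evaluated over its own computation tree, which thus becomes a solution of a fixpoint equation. We determine how complex these solutions can be for asynchronous push-pull calls and guards without nested modalities. Up to a bijection preserving Turing degrees, the sets of solutions are exactly the $\Pi^0_2$ classes. Existence of a solution is $\Sigma^1_1$-complete and uniqueness is $\Pi^1_1$-complete. Undecidability persists for *grounded* protocols, whose solution can be derived with no self-supporting assumption. Their termination, correctness and fair termination are undecidable, and one of them has a solution Turing equivalent to arithmetic truth. The protocols we construct are not symmetric.

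## 1 Introduction

In the gossip problem each of $n$ agents starts with a private secret, and pairwise calls must bring every secret to every agent. Apt, Grossi and van der Hoek [2], following [6], let each agent choose calls by testing what he knows. In their semantics the agents do not know the protocol. For guards without nested modalities this leads to a tame theory: guards can be evaluated, correctness, termination and fair termination are decidable [4], and a terminating protocol makes fewer than $n^4$ calls [5].

Agents who run a protocol together would normally know it. As [2] points out, the model in which guards are evaluated should then be the computation tree, although that tree is itself defined from the model. Finding a fixpoint definition that resolves this circle was left open there. The same authors later obtained a largest fixpoint for guards that only assert that something is considered possible [3, Proposition 4]. This excludes guards that demand knowledge, such as that of the ring protocol R1 of [2]. Van Ditmarsch, Gattinger, Kuijer and Pardo [7] instead forbid the circle syntactically, and logics of such non-circular protocol-dependent knowledge have been proved decidable [8].

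It is classical that a knowledge-based program may have no implementation or several [10], and that perfect recall can rule out finite-state implementations [15]. Gossip, however, is a very poor environment. Agents have no variables, messages are sets of secrets, and the atomic facts change fewer than $n^2$ times in a run. One could therefore hope for an effective fixpoint semantics.

**Contribution of the paper and outline.** We show that there is none, already for the push-pull calls of [2] and non-nested guards. Section 2 states the fixpoint equation. It also singles out the grounded protocols, whose solution is forced by the most cautious iteration. Section 3 contains the main theorem: solutions can reproduce the kernels of any computably enumerable digraph, and well-founded digraphs give grounded protocols. From it we derive the exact complexity of existence, uniqueness and groundedness, and the undecidability of verification. Any semantics that assigns a solution to every grounded protocol inherits this undecidability. Section 4 gives the construction, and the appendix gives the proofs.

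The three-valued iteration we use is that of Fitting [11]. Similar interpretations of knowledge-based programs appear in [12, 13]. Kernels are the stable extensions of Dung [9], and classifications like ours are known for logic programs [14] and infinite argumentation frameworks [1]. Following a Turing machine with two one-way heads is an old technique [17]. What is new is that knowledge about secrets alone can supply the heads, the tapes and the finite control.

## 2 Commonly known gossip protocols

### 2.1 Syntax

We identify each secret with its owner. Formulas are given by
$$\phi ::= F_a b \mid \neg\phi \mid \phi\wedge\phi \mid K_a\phi ,$$
where $F_ab$ says that $a$ holds the secret of $b$. We write $\hat K_a$ for $\neg K_a\neg$. The propositional formula $\mathit{Hold}_a(S)$ says that $a$ holds exactly the secrets in $S$, and $\mathit{Exp}_a$ says that $a$ is an *expert*, that is, holds all secrets.

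A *guard* of $a$ is a Boolean combination of formulas $K_a\phi$ and $F_ab$. It is *non-nested* if all these $\phi$ are propositional. A *rule* has the form $\psi\to ab$, with $\psi$ a guard of $a$. A *protocol* is a finite set of agents with a finite set of rules.

### 2.2 Semantics

Initially each agent holds only his own secret. After a call $ab$ both agents hold the union of their two sets, which we call the *result* of the call. Let $\mathbf C$ be the set of finite call sequences.

The *view* of $a$ in $\mathbf c\in\mathbf C$ lists, in order, the partner and the result of each call involving $a$. We put $\mathbf c\sim_a\mathbf d$ if the two views of $a$ agree. This is the relation of [2]. Our constructions use each pair of agents in one direction only, so nothing changes if views also record who called.

It is convenient to evaluate formulas relative to two sets $X,X'\subseteq\mathbf C$. Atoms and conjunction are as usual, and
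$$\begin{aligned}
(X,X',\mathbf c)\models\neg\phi &\iff (X',X,\mathbf c)\not\models\phi,\\
(X,X',\mathbf c)\models K_a\phi &\iff (X,X',\mathbf d)\models\phi\text{ for all }\mathbf d\in X'\text{ with }\mathbf d\sim_a\mathbf c .
\end{aligned}$$
Thus $\hat K_a\phi$ asks for a *witness* in $X$, and $K_a\neg\phi$ for the absence of one in $X'$. For $X=X'$ this is ordinary truth in the gossip model restricted to $X$.

Let $T_P(X,X')$ be the least set that contains $\epsilon$ and contains $\mathbf c.ab$ whenever it contains $\mathbf c$ and $(X,X',\mathbf c)\models\psi$ for some rule $\psi\to ab$ of $P$. The computation tree of [2] is $T_P(\mathbf C,\mathbf C)$.

**Definition 2.1.** A *solution* of $P$ is a set $X$ with $X=T_P(X,X)$.

**Example 2.2.** Take the two rules
$$\neg F_aa'\wedge\hat K_aF_bb'\to aa',\qquad \neg F_bb'\wedge\hat K_bF_aa'\to bb'.$$
There are two solutions. In one nobody calls, and in the other each call justifies the other. If $\hat K_bF_aa'$ is negated, there is no solution. $\square$

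One may wish to reject such self-supporting reasoning and accept only calls that can be derived.

**Definition 2.3.** A *partial solution* is a pair $L\subseteq U$ with $L=T_P(L,U)$ and $U=T_P(U,L)$. The protocol is *grounded* if $L=U$ in every partial solution.

The set $T_P(X,X')$ grows with $X$ and shrinks with $X'$. Start from $(\emptyset,\mathbf C)$ and iterate $(L,U)\mapsto(T_P(L,U),T_P(U,L))$, taking unions and intersections at limit stages. Then $L$ collects the sequences shown to be legal, $U$ keeps those not yet refuted, and $L\subseteq U$ throughout. Monotonicity gives the following.

**Fact 2.4.** *The iteration ends in a partial solution $(L^*,U^*)$, and $L^*\subseteq L\subseteq U\subseteq U^*$ for every partial solution $(L,U)$. So $P$ is grounded iff $L^*=U^*$, and in that case it has exactly one solution.*

### 2.3 Correctness

We apply the notions of [2] to a solution $X$. A *computation* is a maximal path in $X$. It is *fair* if it is finite or every agent who is enabled infinitely often is the caller infinitely often.

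The solution is *correct* if all agents are experts at every leaf. It *terminates* if all computations are finite, and *fairly terminates* if all fair computations are finite. A grounded protocol has one of these properties if its solution does.

## 3 The complexity of solutions

A *kernel* of a digraph on $\mathbb N$ is a set $Y$ such that $x\in Y$ iff $x$ has no predecessor in $Y$. The digraph is *well-founded* if it has no infinite backward path.

Let $M$ be a deterministic Turing machine started on a blank one-way infinite tape. We assume that it never leaves the tape and that its initial state is not halting. Its tape symbols may carry the marks *src* and *tgt*. The digraph $G_M$ has an edge $j\to j'$ if at some moment cell $j$ carries *src* and cell $j'$ carries *tgt*.

Every computably enumerable digraph on $\mathbb N$ is $G_M$ for a machine that runs forever. For each edge, the machine places the two marks and then removes them.

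**Theorem 3.1.** *From $M$ one can compute a push-pull protocol $P_M$ with non-nested guards, all of whose solutions are correct and fairly terminate, such that the following hold.*

1. *If $M$ runs forever, there is a bijection, preserving Turing degrees, between the solutions of $P_M$ and the kernels of $G_M$. No solution terminates. If $G_M$ is well-founded, then $P_M$ is grounded.*
2. *If $M$ halts and uses no marks, then $P_M$ is grounded and terminates. It has a computation at least as long as the run of $M$.*

The first consequence describes the fixpoint equation completely. In the decision problems below the number of agents is part of the input, unless stated otherwise.

**Corollary 3.2.** *Consider push-pull protocols with non-nested guards.*

1. *The solutions of a protocol form a $\Pi^0_2$ class. Conversely, every $\Pi^0_2$ class of subsets of $\mathbb N$ is in degree-preserving bijection with the solutions of some protocol.*
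2. *Having a solution is $\Sigma^1_1$-complete. Some protocol has solutions but no hyperarithmetical one.*
3. *Having exactly one solution is $\Pi^1_1$-complete, and so is being grounded.*

The second consequence concerns protocols whose meaning is not in doubt.

**Corollary 3.3.** *Consider grounded push-pull protocols with non-nested guards.*

1. *One of them is correct, fairly terminates, and has a solution Turing equivalent to the set of true sentences of arithmetic.*
2. *Termination is undecidable, even for those that are correct and fairly terminate.*
3. *No computable function of $n$ bounds the number of calls made by the correct terminating ones with $n$ agents.*
4. *Arithmetic truth many-one reduces to correctness, and also to fair termination. If nested guards are allowed, both reductions work with a fixed number of agents.*

By part 1 there is a single finite protocol whose guards no algorithm can evaluate. Table 1 compares the two semantics.

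| | Protocol not known [4, 5] | Protocol commonly known |
|---|---|---|
| A tree exists | always | $\Sigma^1_1$-complete |
| Exactly one tree exists | always | $\Pi^1_1$-complete |
| Evaluating guards | decidable | can be as hard as arithmetic truth |
| Termination | decidable | undecidable |
| Correctness, fair termination | decidable | at least as hard as arithmetic truth |
| Calls of a terminating protocol | fewer than $n^4$ | no computable bound |

*Table 1: Push-pull protocols with non-nested guards. The last four rows hold already for grounded protocols.*

## 4 The construction

We first build a protocol $R_M$, disregarding correctness. An agent $m$ repeatedly calls two agents $s_1,s_2$ who hold the same secrets as he does. The number of calls that $s_i$ has received serves as the position of a head.

The contents of a tape cell are stored in what $s_i$ *would be allowed to do* at that position. Agent $m$ reads the cell by asking what $s_i$ may have done since their last call. He writes it in the same way, because $s_i$ asks what $m$ may have done.

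### 4.1 A program for two heads

Let row $C_k$ list cells $0,\dots,k+1$ of the tape of $M$ after $k$ steps, with the state attached to the scanned cell. A letter that carries a halting state is *halting*. The *history* $h$ is the word $\#C_0\#C_1\#\cdots$, cut off after its first halting letter if there is one. Its alphabet is $\Sigma$, and its positions are numbered from $0$.

There is a finite table $N$ such that, for consecutive occurrences $u<v$ of $\#$ and as far as $h$ extends,
$$h(v+j+1)=N\bigl(h(u+j),h(u+j+1),h(u+j+2)\bigr)\quad(0\le j<v-u),\qquad h(2v-u+1)=\#. \tag{1}$$
Here $N$ returns a blank if its middle argument is $\#$. We always have $v-u\ge3$. Every position from $4$ on is covered by exactly one instance of (1).

The *atoms* are the letters of $\Sigma$ and *odd*, *live*, *att*. A *literal* is an atom $\gamma$ or its negation $\neg\gamma$. The *outputs* are $[i,\gamma]$, for $i\in\{1,2\}$ and each atom $\gamma$, together with $o_0,o_=,o_+$. Outputting $[i,\gamma]$ is meant to write $\gamma$ under head $i$.

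The program has a finite, linearly ordered set $Q$ of states with least element $q_0$. An *instruction* consists of a state, a set of tests $(i,\lambda)$, read as "head $i$ reads the literal $\lambda$", and one action. The action moves a head one cell to the right, jumps to a greater state, or makes an output, which ends the run. Every move of head $i$ includes the tests $(i,\neg a)$ for all halting letters $a$.

There are five basic states.

- In $q_0$ the program may output $o_0$, jump to *free*, or jump to the start of any routine below.
- In *free* it may move either head, or jump to *stop*, $\mathit{par}_1$ or $\mathit{par}_2$.
- In *stop* there are no instructions.
- In $\mathit{par}_i$ it may only move head $i$, and only if that head reads $\neg\mathit{odd}$.

The atom *odd* will turn out to give the parity of the position. This permits two macros.

- A *step* of head $i$ jumps to a fresh state that records the parity under the head. It moves the head while this parity is read, and continues when the opposite one is read.
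- A *lockstep* jumps to a fresh state that records the sum of the two parities modulo 2. When the current sum equals the recorded one, the program may continue, or start a *round* by moving the *leading* head. When the sums differ, it moves the other head.

The routines are as follows. Each is a finite tree of macros, tests and one-state loops on fresh states, so $Q$ can be ordered as required.

**Start.** Choose $k\le3$, step head 2 $k$ times, and output $[2,h(k)]$.

**Next.** Go in lockstep, head 2 leading, to some position $u$ where head 2 reads $\#$. Step head 2 and move it to the next $\#$, at position $v$. Now either stay, or step head 2, step head 1, and go on in lockstep with head 2 leading, starting a round only when head 1 reads $\neg\#$. The heads are then at $u+j$ and $v+j$ for some $0\le j\le v-u$. Step head 2.

If the program did not stay and head 1 reads $\#$, output $[2,\#]$. Otherwise read three consecutive letters $\alpha,\beta,\gamma$ with head 1, using two steps, and output $[2,N(\alpha,\beta,\gamma)]$.

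**Copy.** Go in lockstep with head 1 leading. If head 2 reads $a\in\Sigma$, output $[1,a]$.

**Edge.** Move head 2 to some $\#$ and step it. Go in lockstep with head 2 leading, starting a round only when it reads $\neg\#$. Head 1 is now at some position $j$, and head 2 is on cell $j$ of a row or on its closing $\#$. Do one of the following.

- If head 2 reads a letter marked *src* and head 1 reads $\neg\mathit{att}$, move head 2 to the next $\#$ and output $[2,\mathit{live}]$.
- If head 2 reads a letter marked *tgt*, move it to the next $\#$. If it reads *live* there, output $[1,\mathit{att}]$.

**Diagonal.** Go in lockstep. Then output $o_=$, or step head 1 and output $o_+$.

### 4.2 The protocol $R_M$

Let $B$ consist of the agents $m,s_1,s_2$, one agent for each state in $Q$, and agents $g_i,r_i,e_i$ for $i=1,2$. Outside $B$ there is an agent for each output, an agent $t_{i,\lambda}$ for each head and literal, and agents $t_1^*,t_2^*$.

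Write $\mathit{Up}(j)$ for $F_js_2$, read as "$j$ is raised". The propositional formula $\mathit{In}_q$ says that $q$ is the greatest raised state, or that $q=q_0$ and no state is raised. Put
$$\mathit{Ready}:=\mathit{Hold}_m(B)\wedge\hat K_m\mathit{Up}(s_1).$$
List $B\setminus\{m\}$ as $j_1,\dots,j_k$, ending with $s_1,s_2$. Below, $i$ ranges over $\{1,2\}$.

**Rules of $m$.**

- (M1) $\mathit{Hold}_m(\{m,j_1,\dots,j_{l-1}\})\to mj_l$ for $1\le l\le k$, and $\mathit{Hold}_m(B)\wedge\hat K_m\neg\mathit{Up}(s_1)\to ms_1$.
- (M2) $\mathit{Ready}\wedge\hat K_m\mathit{In}_q\wedge\bigwedge_{(i,\lambda)\in D}\hat K_mF_{s_i}t_{i,\lambda}\to mj$, for each instruction with state $q$ and tests $D$. The callee $j$ is $s_i$ for a move of head $i$, the new state for a jump, and the output agent for an output.
- (M3) $\mathit{Ready}\wedge\hat K_m\bigl((\mathit{In}_{\mathit{stop}}\vee\mathit{In}_{\mathit{par}_i})\wedge\neg\mathit{Up}(r_i)\bigr)\to mr_i$.
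- (M4) $\mathit{Ready}\wedge\hat K_m\bigl(\mathit{In}_{\mathit{par}_i}\wedge\mathit{Up}(e_i)\wedge F_{s_i}t_i^*\bigr)\to m[i,\mathit{odd}]$.

**Rules of $s_i$.** Each guard has the further conjunct $\mathit{Hold}_{s_i}(B)$, and $\gamma$ ranges over the atoms.

- (S1) $\hat K_{s_i}\neg\mathit{Up}(g_i)\wedge\hat K_{s_i}F_m[i,\gamma]\to s_it_{i,\gamma}$.
- (S2) $\hat K_{s_i}\neg\mathit{Up}(g_i)\wedge K_{s_i}\neg F_m[i,\gamma]\to s_it_{i,\neg\gamma}$.
- (S3) $\hat K_{s_i}\neg\mathit{Up}(g_i)\to s_ig_i$.
- (S4) $\hat K_{s_i}\bigl(\mathit{Up}(g_i)\wedge\neg\mathit{Up}(r_i)\bigr)\to s_ir_i$.
- (S5) $K_{s_i}\neg\bigl(\mathit{Up}(e_i)\wedge\mathit{Up}(\mathit{stop})\bigr)\to s_it_i^*$.

**Rule of $r_i$.**

- (R) $\mathit{Up}(r_i)\wedge\hat K_{r_i}\bigl(\neg\mathit{Up}(g_i)\wedge\neg\mathit{Up}(e_i)\bigr)\to r_ie_i$.

The other agents never call. Formally they may be given a rule with the guard $\neg F_aa$.

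The calls $mj_1,\dots,mj_k,ms_1$ form the *setup*. A later call $ms_i$ is a *tick*, and the number of these ticks is the position of head $i$. Agent $m$ is *ready* if he has completed the setup and holds exactly $B$.

Rules (M2), (S1) and (S2) do the reading and writing. The rules involving $g_i,r_i,e_i,t_i^*$ let $m$ notice a tick although it changes nobody's secrets. Agent $r_i$ records that $m$ called him before $s_i$ did, and $s_i$ can then certify that a tick came later still.

### 4.3 Behaviour of $R_M$

We analyse slightly more than partial solutions. For $Y\subseteq Y'\subseteq\mathbb N$, a *$(Y,Y')$-pair* is a pair $L\subseteq U$ that satisfies the equations of Definition 2.3 after one change. The conjunct $K_{s_1}\neg F_m[1,\mathit{att}]$ of (S2) is replaced by "head 1 is at a position in $Y$" in the equation for $L$, and by the same condition with $Y'$ in the equation for $U$. The iteration of Fact 2.4 shows that such pairs exist.

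Let $(L,U)$ be a partial solution or a $(Y,Y')$-pair. Let $Z$ be either of its two trees and $Z'$ the other. Guards at sequences of $Z$ are evaluated relative to $(Z,Z')$.

Agent $s_i$ is *plain at $x$* if his view consists of his setup calls and $x$ ticks with result $B$. A literal $\lambda$ is *shown* at $x$ in $Z$ if $s_i$ may then call $t_{i,\lambda}$. An output is *made* at $x$ in $Z$, for head $i$, if in some sequence of $Z$ agent $m$ calls it after exactly $x$ ticks of $s_i$.

**Proposition 4.1.**

1. *When $m$ is ready, (M2) enables exactly the instructions of his current state whose tested literals are shown at the current head positions.*
2. *At a position $x$ that head $i$ reaches in $Z$ with $m$ ready, $\gamma$ is shown iff $[i,\gamma]$ is made at $x$ in $Z$, and $\neg\gamma$ is shown iff $[i,\gamma]$ is not made at $x$ in $Z'$. The exception is $\neg\mathit{att}$ for head 1 in a $(Y,Y')$-pair, which is shown on $Y$ in $L$ and on $Y'$ in $U$.*

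Call $x$ *open* for head $i$ if no output $[i,a]$ with $a$ halting is made in $U$ at a position below $x$. In both trees, head $i$ can then reach $x$ in the state *free*.

**Proposition 4.2.** *If $x$ is open for head $i$, then $[i,\mathit{odd}]$ is made at $x$ in $Z$ iff $x$ is odd.*

**Proposition 4.3.** *Every position $y$ of $h$ is open for both heads. For $a\in\Sigma$, the output $[i,a]$ is made at $y$ in $Z$ iff $a=h(y)$. If $h$ is finite, no head passes its last position.*

### 4.4 Making the protocol correct

Given a protocol $P$ and a formula $\phi$, we define $P[\phi]$ by adding an agent $z$. Let $\mathit{Idle}$ be $\mathit{Hold}_z(\{z\})$. Let $\psi^\circ$ arise from $\psi$ by recursively replacing each $K_a\chi$ with $K_a(\mathit{Idle}\to\chi^\circ)$.

Each rule $\psi\to ab$ of $P$ becomes $\neg F_az\wedge\psi^\circ\to ab$. For each old agent $j$, the new agent has the rules
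$$(\neg\mathit{Idle}\vee\hat K_z\phi^\circ)\wedge\neg F_zj\to zj,\qquad \mathit{Exp}_z\wedge\hat K_z\neg\mathit{Exp}_j\to zj .$$
If $P$ has non-nested guards and $\phi$ is propositional, then $P[\phi]$ has non-nested guards.

**Proposition 4.4.** *Keeping only the sequences without calls of $z$ is a degree-preserving bijection $X^+\mapsto X$ from the solutions of $P[\phi]$ to those of $P$. The tree $X^+$ is finite iff $X$ is. If $P$ is grounded, so is $P[\phi]$.*

*If $\phi$ holds somewhere in $X$, then $X^+$ is correct and fairly terminates. Otherwise $X^+=X$.*

The protocol of Theorem 3.1 is $P_M:=R_M[\top]$.

## 5 Conclusions

For asynchronous push-pull gossip, common knowledge of the protocol has no effective fixpoint semantics that covers even the grounded protocols with non-nested guards. Finitely many secrets suffice to simulate arbitrary computation, because knowledge of what others would do serves as unbounded memory.

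Three questions remain. First, our protocols assign different roles to many agents. We do not know whether the results hold for symmetric protocols, or for three or four agents. Second, we treated push-pull calls only. In the push mode a caller learns nothing from a call, so our way of reading a tape fails. Third, our guards test whether an agent may already have learned a secret. Many protocols in the literature only use tests $K_aF_bc$, whose truth is stable along a run. Our construction does not settle the case of Boolean combinations of such tests.

## Appendix

**Proof (of Proposition 4.1).** Both trees contain only calls that occur in rules. In each tree, whether a call may follow a sequence depends only on the caller's view.

$\boxed{\text{Setup}}$ Nobody calls $m$, and any other agent must hold the secret $s_2$ in order to call. So only (M1) fires until $m$ calls $s_2$.

Agent $s_1$ and the states can be raised only by $m$, agent $g_i$ only by $s_i$, and $e_i$ only by $r_i$. Whether one of them is raised is therefore determined by the view of the agent $a$ who can raise it. For a fact $\phi$ determined in this way, $\hat K_a\phi$ has at $\mathbf c\in Z$ the actual value of $\phi$, since $\mathbf c$ can serve as its own witness.

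It follows that the calls of $m$ begin with the setup, and that $\mathit{Ready}$ holds exactly when $m$ is ready. Also, $\hat K_m\mathit{In}_q$ identifies the target of his last jump, or $q_0$ if he has made none.

Outside the setup every caller holds exactly $B$. An agent who calls outside $B$ acquires a new secret and never calls again. The same happens to $m$ if he ticks such an agent. The first two conjuncts of (S1) and (S2) hold exactly when $s_i$ is plain, because $s_i$ calls $r_i$ only after calling $g_i$.

$\boxed{\text{Projection}}$ Let $m$ be ready at $\mathbf c\in Z$, and let $\mathbf c^m$ be the subsequence of his calls. After the setup all these calls have result $B$, both in $\mathbf c$ and in $\mathbf c^m$. So $m$ has the same view before corresponding calls, and by induction $\mathbf c^m\in Z$. Moreover $\mathbf c^m\sim_m\mathbf c$, and both $s_i$ are plain in $\mathbf c^m$.

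$\boxed{\text{Part 1}}$ Let head $i$ be at $x$ in $\mathbf c$. If $\lambda$ is shown at $x$, then $\mathbf c^m.s_it_{i,\lambda}$ witnesses $\hat K_mF_{s_i}t_{i,\lambda}$. Conversely, in any witness $s_i$ called $t_{i,\lambda}$ after his last call with $m$, since otherwise $m$ would not be ready. He was then plain at $x$, so $\lambda$ is shown at $x$.

$\boxed{\text{Part 2}}$ Agent $m$ acquires an output secret $o$ only by calling $o$, and this is his last call. So if a tree has a sequence with $s_i$ plain at $x$ and $F_mo$ true, then $o$ is made at $x$ in that tree. Conversely, if $\mathbf c.mo$ makes $o$ at $x$, then $\mathbf c^m.mo$ is such a sequence. Apply this to $Z$ for (S1) and to $Z'$ for (S2). $\square$

**Proof (of Proposition 4.2).** We determine the values of the remaining guards, in either tree.

**(a)** Rule (M3) is enabled iff $m$ is ready, is in *stop* or $\mathit{par}_i$, and has not called $r_i$ since the setup. Rule (S3) is enabled iff $s_i$ holds exactly $B$ and has not called $g_i$.

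For (M3) the witness is $\mathbf c^m$. The rest is immediate.

**(b)** Rule (R) is enabled iff $m$ has called $r_i$ after the setup, $s_i$ has not called $r_i$, and $r_i$ has not called $e_i$.

A call from $s_i$ forces $\mathit{Up}(g_i)$ in every witness, and a call to $e_i$ forces $\mathit{Up}(e_i)$. If neither has occurred and $r_i$ is raised, then by (a) his view consists of his setup call and one further call from $m$. The setup, followed by jumps to *free* and *stop* and by $mr_i$, is then a witness.

In particular, if $e_i$ is raised, then $m$ made his post-setup call to $r_i$ before any call $s_ir_i$.

In (c) and (d), suppose that $s_i$ holds exactly $B$ and has received $x$ ticks, with $x$ open.

**(c)** Rule (S4) is enabled iff $s_i$ has called $g_i$ but not $r_i$.

The condition is clearly necessary. For a witness, let $m$ make the $x$ ticks in *free*, and insert $s_ig_i$ where the view of $s_i$ has it.

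**(d)** Rule (S5) is enabled iff $s_i$ has been ticked after calling $r_i$.

Suppose he has, and suppose that some sequence of $Z'$ with the same view satisfies $\mathit{Up}(e_i)\wedge\mathit{Up}(\mathit{stop})$. By (b), $m$ called $r_i$ there before $s_i$ did. There are no jumps out of $\mathit{par}_i$ or *stop*, so $m$ made this call in *stop*. But then he never ticks again, a contradiction.

Suppose he has not. After the setup, let $m$ make the $x$ ticks in *free*, with $s_ig_i$ inserted if and where the view has it. Continue with the jump to *stop*, the calls $mr_i$ and $r_ie_i$, and finally $s_ir_i$ if the view has it. By (a)–(c) this sequence lies in $Z'$, and it refutes the guard.

**(e)** Let $m$ be ready with head $i$ at an open position. Then (M4) is enabled iff $m$ is in $\mathit{par}_i$ and has ticked $s_i$ since his post-setup call to $r_i$.

In any witness, (b) puts this call $mr_i$ before $s_ir_i$, and (d) puts a tick after $s_ir_i$. Conversely, take $\mathbf c^m$, insert $r_ie_i,\ s_ig_i,\ s_ir_i$ right after this call $mr_i$, and append $s_it_i^*$. The view of $m$ is unchanged. Positions below an open one are open, so by (a)–(d) the sequence lies in $Z$. It is a witness.

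The proposition now follows by induction on $x$, for both trees at once. Suppose $[i,\mathit{odd}]$ is made at $x$ in $Z$. By (e), $x\ge1$ and the tick from $x-1$ was made in $\mathit{par}_i$. So $\neg\mathit{odd}$ is shown at $x-1$ in $Z$. By Proposition 4.1 and the induction hypothesis for $Z'$, the number $x-1$ is even.

Conversely, let $x-1$ be even. Then $m$ can go to $x-1$ in *free*, jump to $\mathit{par}_i$, call $r_i$, tick, and output $[i,\mathit{odd}]$. $\square$

**Proof (of Proposition 4.3).** We use induction on $y$. The letters at earlier positions are correct in both trees and are not halting, so $y$ is open. By Propositions 4.1 and 4.2, parity tests are correct at all positions up to $y$, and letter tests are correct at all positions below $y$. The macros therefore behave as described while both heads are at positions at most $y$.

$\boxed{\text{Head 2}}$ Consider a run that outputs $[2,a]$ at $y$, with $a\in\Sigma$. If it follows Start, then $y\le3$ and $a=h(y)$.

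Suppose it follows Next. Head 2 never passes $y$. It leads in each lockstep, so head 1 does not overtake it there. Every letter test of head 2 is followed by a move of that head, so it takes place below $y$. Hence $u<v$ really are consecutive occurrences of $\#$, and $y=v+j+1$. Head 1 makes its tests at positions at most $u+j+2$, which is less than $y$. All tests are therefore correct, and (1) gives $a=h(y)$.

Conversely, Start for $y\le3$, or the instance of (1) that covers $y$, gives a run that outputs $[2,h(y)]$ at $y$. Its tests succeed in both trees.

$\boxed{\text{Head 1}}$ In a run of Copy that ends with head 1 at $y$, head 2 never overtakes head 1. So it ends at $y$ too, where its letter has just been shown to be $h(y)$. Such a run exists in both trees.

Finally, let $h$ be finite with last letter $a$. The outputs $[i,a]$ are made at the last position in both trees. So $\neg a$ is shown there in neither tree, and no head moves on. $\square$

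**Proof (of Proposition 4.4).** For a set $Z$ of sequences, let $Z^\circ$ consist of those without calls of $z$. Nobody calls $z$, so these are the sequences at which $\mathit{Idle}$ holds. By induction on formulas, at such sequences $\psi^\circ$ has the same value relative to $(Z,Z')$ as $\psi$ has relative to $(Z^\circ,Z'^\circ)$. So if $(L,U)$ is a partial solution of $P[\phi]$, then $(L^\circ,U^\circ)$ is a partial solution of $P$.

$\boxed{\text{Unique extension}}$ Fix a solution $X$ of $P$, and require $L^\circ=U^\circ=X$. This determines the guards of the old agents at every view, identically for $L$ and $U$.

The sequences in which $z$ has a view $w$ are determined by those guards and by the guards of $z$ at proper prefixes of $w$. These sequences in turn determine the guards of $z$ at $w$. The test $\hat K_z\phi^\circ$ matters only at the empty view, where it says that $\phi$ holds somewhere in $X$.

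By induction on the length of $w$, there is exactly one partial solution extending $X$, and it has $L=U$. Call this tree $X^+$. This proves the bijection and the claim about groundedness.

$\boxed{\text{Size and degree}}$ For $\mathbf c\in X^+$, let $\mathbf c^-$ consist of the calls whose result does not contain $z$. Both participants of such a call lacked $z$ before it. By induction, $\mathbf c^-\in X$, and every agent who lacks $z$ has the same view in $\mathbf c$ and $\mathbf c^-$.

Each rule of $z$ is false after it has fired. Any other call outside $\mathbf c^-$ gives its caller the secret $z$ and disables him for good. So with $n$ old agents we have $|\mathbf c|\le|\mathbf c^-|+3n$, and $X^+$ is finite iff $X$ is.

An old agent who lacks $z$ may make a call at $\mathbf c$ iff he may make it at $\mathbf c^-$ in $X$. Agent $z$ has only finitely many views. Hence $X^+$ is computable from $X$, and the converse is clear.

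$\boxed{\text{Correctness}}$ If $\phi$ holds nowhere in $X$, then $z$ never calls and $X^+=X$. Otherwise $z$ is disabled only if he knows that everybody is an expert. So all agents are experts at every leaf.

Since $z$ calls at most $2n$ times, in a fair computation he is eventually disabled. At that point every old agent holds $z$ and is disabled too, so the computation is finite. $\square$

**Proof (of Theorem 3.1).** By Proposition 4.4 it suffices to prove the two numbered claims for $R_M$. For $Y\subseteq\mathbb N$, let $G(Y)$ be the set of nodes of $G_M$ with a predecessor in $Y$.

$\boxed{\text{Case 1}}$ *$M$ runs forever.*

All positions are open, and all parity and letter tests are correct. Consider a $(Y,Y')$-pair. By the routine Edge, $[2,\mathit{live}]$ is made in $L$ exactly at the closing $\#$ of each row that has a *src* mark in a cell from $Y$. Hence $[1,\mathit{att}]$ is made in $L$ exactly on $G(Y)$. Likewise it is made in $U$ exactly on $G(Y')$.

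Suppose $Y=Y'$. Proposition 4.1 and items (a)–(e) above then express every guard by the same explicit condition in $L$ and in $U$. This condition depends only on the caller's view, $h$, $Y$ and $G(Y)$. By induction on length, $L=U$. This tree $X_Y$ is determined by $Y$ and is computable from $Y$ and $G(Y)$. Conversely, $Y$ is computable from $X_Y$, being the set on which $\neg\mathit{att}$ is shown.

By Proposition 4.1, every partial solution is a $(Y,Y')$-pair, where $Y$ and $Y'$ are the complements of the sets on which $[1,\mathit{att}]$ is made in $U$ and in $L$, respectively. Therefore
$$Y=\mathbb N\setminus G(Y'),\qquad Y'=\mathbb N\setminus G(Y). \tag{2}$$
For a solution we have $Y=Y'$. So $Y$ is a kernel and the solution is $X_Y$.

Conversely, let $Y$ be a kernel. In $X_Y$ the output $[1,\mathit{att}]$ is made exactly on $G(Y)=\mathbb N\setminus Y$. The replaced conjunct thus has its true value, and $X_Y$ is a solution. It has the same degree as $Y$. It does not terminate, because $m$ can tick forever in *free*.

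If $G_M$ is well-founded, induction along its edges shows that (2) forces $Y=Y'$. So $L=U$ in every partial solution.

$\boxed{\text{Case 2}}$ *$M$ halts and uses no marks.*

By Proposition 4.3 the heads visit exactly the positions of $h$, and these are open. The routine Edge makes no output. In any partial solution, therefore, the same literals are shown in $L$ and $U$. As before, $L=U$.

The number of ticks is bounded, and outside the setup every other call occurs at most once in a sequence. So the solution is finite. Moving a head along $h$ in *free* takes at least as many calls as $M$ takes steps. $\square$

**Proof (of Corollary 3.2).** We use the following standard facts, for which see [16, 18].

- Well-foundedness of computable trees in $\mathbb N^{<\omega}$ is $\Pi^1_1$-complete, and some such tree has infinite paths but no hyperarithmetical one.
- The only member of a $\Sigma^1_1$ singleton is hyperarithmetical.
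- $\Pi^1_1$ is closed under existential quantification over hyperarithmetical sets.
- The least fixpoint of a monotone arithmetical operator is $\Pi^1_1$, uniformly in the operator.

$\boxed{\text{Part 1}}$ A set $X$ is a solution iff $\epsilon\in X$ and, for all $\mathbf c$ and $ab$, we have $\mathbf c.ab\in X$ exactly when $\mathbf c\in X$ and a guard for $ab$ holds at $\mathbf c$. A non-nested guard is a Boolean combination of conditions that are $\Sigma^0_1$ in $X$. So the class of solutions is $\Pi^0_2$.

Conversely, a $\Pi^0_2$ class has the form
$$\{S: \text{for every } k \text{ some finite initial segment } \tau \text{ of } S \text{ satisfies } \rho(k,\tau)\}$$
with $\rho$ computable. Build a digraph with three kinds of nodes.

- For each $n$, nodes $(n,0)$ and $(n,1)$, each a predecessor of the other.
- For each binary string $\tau$, a node with predecessors $(n,1-\tau(n))$ for $n<|\tau|$.
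- For each $k$, a node $k^*$ whose predecessors are itself and all $\tau$ with $\rho(k,\tau)$.

A kernel contains exactly one of $(n,0),(n,1)$ for each $n$, and so defines a set $S$. It contains $\tau$ iff $\tau$ is an initial segment of $S$. It cannot contain $k^*$, so it must contain some $\tau$ with $\rho(k,\tau)$. Thus kernels correspond bijectively to members of the class, with the same degree. Now apply Theorem 3.1.

$\boxed{\text{Part 2}}$ The upper bound follows from part 1. The graphs of the infinite paths through a computable tree form a $\Pi^0_2$ class, uniformly in the tree. The construction in part 1 is effective, so both claims follow.

$\boxed{\text{Part 3}}$ A protocol has exactly one solution iff it has a hyperarithmetical solution and any two solutions are equal. This is $\Pi^1_1$. The sets $L^*$ and $\mathbf C\setminus U^*$ are generated together by a monotone arithmetical operator. Groundedness says that every sequence lies in one of them, so it is also $\Pi^1_1$.

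For hardness, take a computable tree and two nodes $\tau,\bar\tau$ for each of its elements. Add the edges $\tau\to\bar\tau$, and $\bar\sigma\to\tau$ whenever $\sigma$ is a child of $\tau$. Kernels correspond to the sets of tree elements that contain $\tau$ iff they contain all children of $\tau$.

If the tree is well-founded, so is the digraph, and the protocol is grounded. Otherwise the whole tree and its well-founded part give two different kernels. The protocol then has two solutions and is not grounded. $\square$

**Proof (of Corollary 3.3).**

$\boxed{\text{Part 1}}$ Write arithmetic with only the connective "neither … nor" and the quantifier "for no $x$". Take the sentences as nodes. The predecessors of a compound sentence are its two components or its numerical instances. Give every false atomic sentence one extra predecessor, which has no predecessors itself.

This digraph is computable and well-founded. A sentence lies in its kernel $Y$ iff it is true. Apply Theorem 3.1.

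$\boxed{\text{Parts 2 and 3}}$ If $M$ uses no marks, then $P_M$ is grounded, correct and fairly terminating, and it terminates iff $M$ halts. A computable bound as in part 3 would bound the running time of every halting $M$ computably.

$\boxed{\text{Part 4}}$ Let $M$ enumerate the digraph of part 1, with a given sentence numbered $0$. Let $X$ be the solution of $R_M$, and put
$$\phi:=F_{s_1}t_{1,\neg\mathit{att}}\wedge\mathit{In}_{q_0}.$$
There are no moves in $q_0$. So $\phi$ holds somewhere in $X$ iff $0\in Y$, that is, iff the sentence is true.

The tree $X$ has a leaf, since only finitely many calls can follow a jump to *stop*. If $z$ never calls, he is not an expert at that leaf. By Proposition 4.4, the grounded protocol $R_M[\phi]$ is correct iff the sentence is true.

For fair termination, let $R'_M$ add to $R_M$ two agents $w,w'$ and the rule $F_ww\to ww'$. The old guards do not mention these agents. So the partial solutions of $R'_M$ are those of $R_M$ with calls $ww'$ inserted arbitrarily, and $R'_M$ is grounded.

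Its solution has a fair infinite computation: always select an enabled agent who has waited longest. By Proposition 4.4, $R'_M[\phi]$ fairly terminates iff the sentence is true.

To fix the number of agents, fix the numbering of the sentences, and hence $M$. Define
$$\chi_0:=F_mo_0,\qquad \chi_{k+1}:=F_mo_=\wedge\hat K_{s_1}\bigl(F_mo_+\wedge\hat K_{s_2}\chi_k\bigr).$$
The outputs $o_0$, $o_=$ and $o_+$ are made exactly at the head positions $(0,0)$, $(x,x)$ and $(x+1,x)$, respectively. The view of $s_i$ determines the position of head $i$. So by induction $\chi_k$ implies that both heads are at $k$.

Also by induction, $\chi_k$ holds at each sequence of calls by $m$ alone that outputs $o_0$ (for $k=0$) or $o_=$ (for $k>0$) at $(k,k)$. The witnesses are again sequences of calls by $m$ alone.

Hence $\phi_k:=F_m[1,\mathit{att}]\wedge\hat K_{s_1}\chi_k$ holds somewhere in $X$ iff $k\notin Y$. Given a sentence, let $k$ be the number of its negation. The grounded protocols $R_M[\phi_k]$ and $R'_M[\phi_k]$ give the two reductions, and their numbers of agents do not depend on $k$. $\square$
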